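\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\HH}{\mathbb H}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{The Oracle Complexity of Peng's Maximum Principle:\\ A Sampled MSA and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
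\maketitle

\begin{abstract}
We ask how many coefficient evaluations and pointwise Hamiltonian minimizations are needed to implement a control that satisfies Peng's stochastic maximum principle up to an expected residual $\varepsilon$. The diffusion may be controlled and degenerate, and no convexity is assumed. Under dimension-free bounds on the state derivatives and on the effect of the control, and polynomial bounds on the remaining data, a sampled method of successive approximations has cost polynomial in the dimension for each fixed $\varepsilon$. The degree is $O(\varepsilon^{-3})$. If all data are bounded in Euclidean norms, the only dimension that enters is the number of controlled Brownian motions. Conversely, when the terminal cost may depend on the Brownian path at finitely many dates, every algorithm needs degree at least $\frac14\varepsilon^{-1/25}$ for small $\varepsilon$. Finally, if only the ordinary or scalar proximal Hamiltonian can be minimized, the cost is exponential in the dimension at a fixed accuracy.
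\end{abstract}

\section{Introduction}

Numerical methods based on the stochastic maximum principle (SMP) are attractive in high dimensions because they follow trajectories and need no state grid. The basic example is the method of successive approximations (MSA), which alternates between solving adjoint equations and minimizing a Hamiltonian. When the diffusion is controlled and the problem is nonconvex, the relevant condition is that of Peng \cite{Peng}. It requires $u_t$ to minimize the corrected Hamiltonian
\begin{equation}\label{eq:introH}
 \cH^u_t(a)=H^u_t(a)+\tfrac12\Tr\bigl[\Delta\sigma_t(a)^\top P_t\,\Delta\sigma_t(a)\bigr],
\end{equation}
where $P$ is the second-order adjoint and $\Delta\sigma_t(a)=\sigma(t,X_t,a)-\sigma(t,X_t,u_t)$. The violation of this condition is measured by the residual
\begin{equation}\label{eq:residual}
 r(u)=\E\int_0^1\Bigl[\cH^u_t(u_t)-\min_{a\in U}\cH^u_t(a)\Bigr]dt .
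\end{equation}

Several convergent versions of the MSA are known. Kerimkulov, \v Si\v ska and Szpruch \cite{KSS} and Sethi and \v Si\v ska \cite{SS} add quadratic penalties to the ordinary Hamiltonian. Ji and Xu \cite{JX} replace the control on one short interval and prove that the residual tends to zero. Ji and Liu \cite{JL}, whose paper is our starting point, use a soft update and obtain the same conclusion when \eqref{eq:introH} is convex. These convergence theorems take the adjoint processes as exactly known. For high dimensions, \cite{JL} proposes a neural method, DeepSMP, but gives no bound on the residual of the trained control. This leaves a basic question. Can the residual be made small from evaluations of the coefficients, at a cost that is not exponential in the dimension?

The complexity results we know of do not answer it. Multilevel Picard methods have cost polynomial in the dimension and in $1/\varepsilon$ for classes of semilinear equations \cite{HJK}, which correspond to uncontrolled diffusions. Sparse sampling \cite{KMN} does not depend on the size of the state space, but it enumerates actions, and so is exponential in the control dimension. Closest to our work are Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG}. They evaluate the iterates of a gradient method recursively, only at the scenarios where they are needed, for convex multistage programs in discrete time. We borrow this recursion.

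Two obstacles arise for controlled diffusions. First, the sample sizes of successive iterations multiply, so the number of iterations ends up in the exponent. It must therefore be independent of the dimension, whereas the descent constants in \cite{JX,JL} depend on it. Second, the Hamiltonian contains the martingale integrand $q$ of the first-order adjoint. Minimizers of a nonconvex Hamiltonian depend discontinuously on the noise, so the $L^2$ time regularity used to discretize such integrands \cite{BT,Zhang} is not available. We overcome both obstacles, and we show that the compounding cost of estimating $q$ cannot in general be avoided.

Our results are the following. They use two constants, specified in Assumption~\ref{ass}. The constant $L$ bounds the state derivatives in operator norm and the effect of changing the action. The constant $\Lambda$ bounds the remaining data, including Euclidean norms of derivative arrays and the regularity in time. We write $d_0$ for the number of columns of $\sigma$ that depend on the control.

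First, Theorem~\ref{thm:upper} gives a randomized algorithm whose output satisfies $\E\,r(u)\le\varepsilon$. Along any Brownian path it uses at most
\begin{equation}\label{eq:introupper}
 (2+\Lambda+d_0)^{C\varepsilon^{-3}}\exp\bigl(C\varepsilon^{-6}\log(1/\varepsilon)\bigr),\qquad C=C(L),
\end{equation}
coefficient evaluations and pointwise minimizations of the corrected Hamiltonian. The control domain is any compact set. No convexity, ellipticity or approximability of the adjoints by a function class is assumed. For fixed $L$ and $\varepsilon$, the bound is polynomial in the dimension whenever $\Lambda$ is. If $\Lambda$ is also fixed and the diffusion is uncontrolled, it does not depend on the dimension at all.

Second, the degree in \eqref{eq:introupper} must grow as a power of $1/\varepsilon$. For small $\varepsilon$ and $d_0\ge\varepsilon^{-2}$, Theorem~\ref{thm:lower} gives problems with $L=4$ and $\Lambda\le\varepsilon^{-1/25}$ on which every algorithm needs
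\[
 d_0^{\,\frac14\varepsilon^{-1/25}}
\]
calls. Their terminal cost depends on the Brownian path at finitely many dates, which Theorem~\ref{thm:upper} allows. In this class the complexity is therefore $d_0^{\,\varepsilon^{-\Theta(1)}}$ as $d_0\to\infty$, and the dependence on the dimension is caused entirely by the control in the diffusion.

Third, the second-order correction cannot be dropped. Theorem~\ref{thm:prox} shows that an algorithm which minimizes only ordinary or scalar proximal Hamiltonians needs exponentially many calls to reach residual $1/80$. The examples in \cite{JL} show that the proximal iteration can stagnate. Our statement covers every method built from such minimizations.

These are complexity statements, and we do not propose the algorithm for practical use. The exponents $3$ and $1/25$ do not match. We also leave open whether the degree must grow when all coefficients are deterministic.

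Section~2 fixes the problem and the model of computation. Section~3 describes and analyzes the algorithm. Section~4 proves the lower bounds.

\section{Preliminaries}

\subsection{Basic settings}

The horizon is normalized to $T=1$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The Euclidean norm of any array is $|\cdot|$, and $A:B=\Tr(AB^\top)$. For a derivative in $x$, $\|\cdot\|_{\op}$ is its norm as a multilinear map on $\R^n$, with values measured in $|\cdot|$. We write $\|\cdot\|_m$ for the $L^m(\Omega)$ norm, and
\[
 \|Z\|_{\cS^m}=\bigl\|\sup_t|Z_t|\bigr\|_m,\qquad
 \|Z\|_{\HH^m}=\Bigl\|\Bigl(\int|Z_t|^2dt\Bigr)^{1/2}\Bigr\|_m .
\]
Constants $C$ depend only on the number $L$ below, and constants $C_m$ only on $L$ and $m$. The letter $c$ in an exponent denotes an absolute constant. All of them may change between lines.

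We use the following estimate repeatedly. Let $dZ=\alpha\,dt+\beta\,dW$ on $[s,1]$ in any Euclidean space, with $|\alpha_t|+|\beta_t|\le2L\sup_{s\le t'\le t}|Z_{t'}|+F_t$. Then
\begin{equation}\label{eq:stab}
 \|Z\|_{\cS^m}\le C_m\bigl(\|Z_s\|_m+\|F\|_{\HH^m}\bigr),\qquad m\ge2,
\end{equation}
and the same holds conditionally on $\mathcal F_s$. This follows from Gronwall's lemma and the Burkholder--Davis--Gundy inequality, whose constants are the same in all Hilbert spaces.

\subsection{Problem formulation}

Let $U\subset\R^k$ be nonempty and compact, and let $\cU$ be the set of progressively measurable $U$-valued processes. For $u\in\cU$,
\[
 dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x_0\in\R^n,
\]
\[
 J(u)=\E\Bigl[\Phi(X_1)+\int_0^1f(t,X_t,u_t)\,dt\Bigr].
\]
Only the first $d_0$ columns of $\sigma=(\sigma^1,\dots,\sigma^d)$ depend on the action, where $0\le d_0\le d$.

The coefficients may be random in the following sense. For some integer $D\ge1$, the functions $b,\sigma,f$ at time $t$ may depend on $(W_{i/D})_{i\le Dt}$, and $\Phi$ may depend on $(W_{i/D})_{i\le D}$. We call this argument the \emph{scenario} and omit it from the notation. Deterministic coefficients are a special case.

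\begin{assumption}\label{ass}
The coefficients are Borel, continuous in $a$, and $C^2$ in $x$. There are $L,\Lambda\ge1$ and $\kappa\in\{0,1\}$ such that the following hold for all values of the arguments.
\begin{enumerate}
\item[(i)] $\|b_x\|_{\op},\|\sigma_x\|_{\op}\le L$. For $\psi=b,\sigma,f,\Phi$,
\[
 \|\psi_{xx}\|_{\op}\le L,\qquad\|\psi_{xx}(x)-\psi_{xx}(x')\|_{\op}\le L|x-x'| .
\]
\item[(ii)] $|f_x|+|\Phi_x|\le L(1+\kappa|x|)$ and $\kappa\bigl(|x_0|+|b(t,0,a)|+|\sigma(t,0,a)|\bigr)\le L$. Moreover,
\begin{gather*}
 |b(t,x,a)-b(t,x,a')|+|\sigma(t,x,a)-\sigma(t,x,a')|\le L,\\
 |f(t,x,a)-f(t,x,a')|\le L(1+\kappa|x|^2).
\end{gather*}
\item[(iii)] The bounds in (i) hold with $|\cdot|$ and $\Lambda$ in place of $\|\cdot\|_{\op}$ and $L$. The numbers $D$ and $|x_0|$, and the norms of $b,\sigma,f,\Phi$ at $x=0$, are at most $\Lambda$. If $\psi$ is one of $b,\sigma,f$ or of their first two $x$-derivatives, and $s,t$ lie in the same interval $[i/D,(i+1)/D)$, then
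\[
 |\psi(t,x,a)-\psi(s,x,a)|\le\Lambda(1+|x|^2)|t-s|^{1/2}.
\]
\end{enumerate}
\end{assumption}

This assumption is in force throughout Section~3. We put $N=2+\Lambda+d_0$.

\begin{remark}
The first sentence of (iii) follows from (i) whenever $\Lambda\ge nL$. The case $\kappa=0$ allows noise of unit size in every coordinate, with Lipschitz costs. The case $\kappa=1$ allows quadratic costs. It contains Assumption~2.1 of \cite{JL} once the time regularity in (iii) is added. In that case $L$ and $\Lambda$ depend only on the constants of those hypotheses, on $|x_0|$ and on $\sup_{a\in U}|a|$.
\end{remark}

By \eqref{eq:stab}, for all $u,u'\in\cU$,
\begin{equation}\label{eq:apriori}
 \|X\|_{\cS^m}\le C_mN,\qquad\kappa\|X\|_{\cS^m}\le C_m,\qquad|J(u)-J(u')|\le C .
\end{equation}
The last bound uses (ii) and the fact that the two states differ by at most $C$ in $\cS^2$.

Let $H(t,x,p,q,a)=p\cdot b(t,x,a)+q:\sigma(t,x,a)+f(t,x,a)$. The adjoint equations of $u$, with derivatives evaluated along $(X,p,q,u)$, are
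\begin{align}
 dp_t&=-H_x\,dt+q_t\,dW_t,& p_1&=\Phi_x(X_1),\label{eq:p}\\
 dP_t&=-F_t\,dt+\textstyle\sum_iQ^i_t\,dW^i_t,& P_1&=\Phi_{xx}(X_1),\label{eq:P}
\end{align}
where
\[
 F=b_x^\top P+Pb_x+\sum_i\bigl[(\sigma_x^i)^\top P\sigma_x^i+(\sigma_x^i)^\top Q^i+Q^i\sigma_x^i\bigr]+H_{xx}.
\]
They have unique solutions in $\cS^m\times\HH^m$ for every $m\ge2$ \cite{EPQ}, and $P,Q^i$ are symmetric. In particular, the stochastic integrals arising from It\^o's formula below are martingales.

\subsection{The corrected $\cH$-function and the model of computation}

For actions $a,a'$, write $\Delta\psi=\psi(t,x,a)-\psi(t,x,a')$ and
\begin{equation}\label{eq:DH}
 \Delta\cH(t,x,p,q,P,a';a)=p\cdot\Delta b+q:\Delta\sigma+\Delta f+\tfrac12\Tr[\Delta\sigma^\top P\Delta\sigma].
\end{equation}
Only the first $d_0$ columns of $q$ enter this expression. With $\Delta\cH^u_t(a)=\Delta\cH(t,X_t,p_t,q_t,P_t,u_t;a)$, the residual \eqref{eq:residual} is
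\[
 r(u)=-\E\int_0^1\min_{a\in U}\Delta\cH_t^u(a)\,dt .
\]

An algorithm has access to two oracles, at arguments and scenarios of its choice.
\begin{itemize}
\item The \emph{coefficient oracle} returns $b,\sigma,f$ or $\Phi$, with the first two $x$-derivatives.
\item The \emph{Hamiltonian oracle} returns a minimizer over $a\in U$ of \eqref{eq:DH}, as a Borel function of its input.
\end{itemize}
The algorithm draws a random seed $\zeta$, independent of $W$. Given $\zeta$ and a Brownian path, it calls the oracles adaptively and returns a path of actions $u^\zeta$. We require $u^\zeta\in\cU$ for every $\zeta$. The \emph{cost} is the maximal number of calls, including those made in any training phase. The algorithm has \emph{accuracy} $\varepsilon$ if $\E_\zeta\,r(u^\zeta)\le\varepsilon$. Here $r$ is always the residual of the continuous-time problem, defined by the exact adjoints.

\section{Sampled Soft-Update MSA}

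\subsection{The algorithm}\label{sec:alg}

A \emph{mesh} is a number $h=4^{-l}/D$ with $l\ge0$ an integer. An \emph{$h$-control} is a control that is constant on each $[ih,(i+1)h)$, where it is a Borel function of $W_h,\dots,W_{ih}$.

Let $u$ be an $h$-control, and let $\widehat X$ be the Euler approximation of its state with step $h$. For a grid time $s$, restart the Euler scheme at $(s,x)$, keeping the realized actions fixed. Let $\widehat\xi_s$ and $\widehat\Xi_s$ be the gradient and Hessian at $x=\widehat X_s$ of the resulting discretized cost on $[s,1]$. Once the actions along a path are known, these quantities require at most $1+1/h$ coefficient calls. Pathwise derivatives of this kind are a familiar way to estimate adjoints; see, e.g., \cite{JHKL}.

Fix a finer mesh $h'<h$ and an integer $M\ge1$. Put $w=\sqrt{h/D}$, which is a multiple of $h$ with $1/w$ an integer. For $t\in[0,1)$, let $[\underline t,\overline t)$ be the interval of the $h$-grid that contains $t$, and let $s(t)$ be the smallest multiple of $w$ greater than $t$.

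Draw independent Brownian paths $B^1,\dots,B^M$ on the $h'$-grid. For each $t<1$ in that grid, form the continuations
\[
 W^{t,i}_{s}=W_{s\wedge t}+B^i_{s\vee t}-B^i_t,\qquad i=1,\dots,M .
\]
Evaluate $u$ along each of them, and let $\widehat\xi^{\,i},\widehat\Xi^i$ be the resulting values of $\widehat\xi_{s(t)},\widehat\Xi_{s(t)}$. Set
\begin{equation}\label{eq:est}
 \widehat p_t=\frac1M\sum_i\widehat\xi^{\,i},\qquad
 \widehat P_t=\frac1M\sum_i\widehat\Xi^i,\qquad
 \widehat q_t=\frac1M\sum_i\widehat\xi^{\,i}\,\frac{(B^i_{\overline t}-B^i_t)^\top}{\overline t-t},
\end{equation}
where only the first $d_0$ columns of $\widehat q_t$ are used. On $[t,t+h')$ define
\[
 \widehat{\Delta\cH}(a)=\Delta\cH(t,\widehat X_{\underline t},\widehat p_t,\widehat q_t,\widehat P_t,u_t;a),
\]
and let $v$ be its minimizer given by the oracle. For fixed $B^1,\dots,B^M$, the process $v$ is an $h'$-control. We call it the \emph{sampled candidate} with parameters $(h,h',M)$.

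The soft update of \cite{JL} is $u+\eta(v-u)$. We mix in time instead, as in the chattering approximation of relaxed controls \cite{ENJ}. Let $\chi$ be constant on the intervals of the $h'$-grid, with independent Bernoulli$(\eta)$ values, and put
\begin{equation}\label{eq:soft}
 u^\chi_t=\begin{cases}v_t,&\chi_t=1,\\ u_t,&\chi_t=0.\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Sampled soft-update MSA}\label{alg}
\begin{algorithmic}[1]
\Require $K$, $\eta$, meshes $h_0>\dots>h_K$, sample sizes $M_0,\dots,M_{K-1}$.
\State Let $u^0$ be a constant control.
\For{$j=0,\dots,K-1$}
\State Draw $M_j$ Brownian paths and a process $\chi$ on the $h_{j+1}$-grid, and store them in the seed.
\State Let $v^j$ be the sampled candidate of $u^j$ with parameters $(h_j,h_{j+1},M_j)$.
\State Let $u^{j+1}$ be the mixture \eqref{eq:soft} of $u^j$ and $v^j$.
\EndFor
\State \Return $u^j$, with $j$ drawn uniformly from $\{0,\dots,K-1\}$.
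\end{algorithmic}
\end{algorithm}

For a fixed seed, $u^j$ is an $h_j$-control. It is not tabulated. To evaluate $u^{j+1}$ along a path, one evaluates $u^j$ recursively along that path and along its continuations.

\subsection{Auxiliary estimates}

Fix $u\in\cU$ and $s\in[0,1]$. The first and second variations of the state on $[s,1]$ solve
\begin{align*}
 dR&=b_xR\,dt+\textstyle\sum_i\sigma^i_xR\,dW^i,&R_s&=I,\\
 dS&=(b_xS+b_{xx}[R,R])\,dt+\textstyle\sum_i(\sigma^i_xS+\sigma^i_{xx}[R,R])\,dW^i,&S_s&=0,
\end{align*}
where $S_t$ is an $\R^n$-valued bilinear form. Put
\begin{align*}
 \xi_s&=R_1^\top\Phi_x+\int_s^1R^\top f_x\,dt,\\
 \Xi_s&=R_1^\top\Phi_{xx}R_1+\Phi_x\cdot S_1+\int_s^1\bigl(R^\top f_{xx}R+f_x\cdot S\bigr)dt .
\end{align*}

\begin{lemma}[Adjoint bounds]\label{lem:adj}
We have $p_s=\E_s\xi_s$ and $P_s=\E_s\Xi_s$. Moreover,
\begin{gather}
 \|p\|_{\cS^2}+\|q\|_{\HH^2}+\|H_x\|_{\HH^2}+\sup_s\E\|P_s\|_{\op}\le C,\label{eq:free}\\
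 \|\xi_s\|_m+\|\Xi_s\|_m\le C_mN^c,\qquad\|P\|_{\HH^2}+\|Q\|_{\HH^2}+\|F\|_{\HH^2}\le CN^c.\label{eq:poly}
\end{gather}
\end{lemma}

\begin{proof}
By It\^o's formula, $R^\top p$ has drift $-R^\top f_x$, and $R^\top PR+p\cdot S$ has drift $-(R^\top f_{xx}R+f_x\cdot S)$. This gives the two representations.

Since $|\sum_i(\sigma^i_x)^\top q^i|\le\|\sigma_x\|_{\op}|q|$, the generator of \eqref{eq:p} is $L$-Lipschitz in $p$ and in $q$. The usual energy estimate and \eqref{eq:apriori} give the first three bounds in \eqref{eq:free}. For a unit vector $e$, estimate \eqref{eq:stab} bounds the conditional moments of $\sup_t|R_te|$ and $\sup_t|S_t[e,e]|$ by constants $C_m$. Hence
\[
 |e^\top P_se|\le C\bigl(\E_s[(1+\kappa\sup\nolimits_t|X_t|)^2]\bigr)^{1/2}.
\]
The supremum over a countable dense set of $e$ gives the last bound in \eqref{eq:free}.

Now apply \eqref{eq:stab} to the arrays $R-I$ and $S$. Their linear parts act separately on each vector $(R-I)e$ or $S[e,e']$, with norm at most $2L$. Their forcing terms are at most $2\Lambda$ and $2\Lambda(1+|R-I|)^2$. Thus both arrays are bounded by $C_mN^c$ in $\cS^m$. The bounds for $\xi$, $\Xi$ and $P$ follow. Finally,
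\[
 |F|\le CN^c(1+|p|+|q|+|P|+|Q|),\qquad
 \|Q\|^2_{\HH^2}\le\E|P_1|^2+2\|P\|_{\HH^2}\|F\|_{\HH^2},
\]
the latter by It\^o's formula for $|P|^2$. As $P$ is already bounded, Young's inequality bounds $Q$, and then $F$.
\end{proof}

\begin{lemma}[Euler errors]\label{lem:euler}
If $u$ is an $h$-control, then for every $t<1$ and every grid time $s$,
\[
 \|X_t-\widehat X_{\underline t}\|_m+\|\xi_s-\widehat\xi_s\|_m+\|\Xi_s-\widehat\Xi_s\|_m\le C_mN^c\sqrt h .
\]
\end{lemma}

\begin{proof}
Call a quantity small if, for every $m$, its $L^m$ norm is at most $C_mN^c\sqrt h$ uniformly in time. The increments of $X,R,S$ over $[\underline t,t]$ are small. Differentiating the Euler scheme gives the Euler schemes $\widehat R,\widehat S$ for $R,S$. We interpolate all three in continuous time.

The action and the scenario are constant on each grid interval. Hence
\[
 |b(t,X_t,u_t)-b(\underline t,\widehat X_{\underline t},u_t)|
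 \le L|X_{\underline t}-\widehat X_{\underline t}|+L|X_t-X_{\underline t}|+\Lambda(1+|X_t|^2)\sqrt h,
\]
and likewise for $\sigma$. So $X-\widehat X$ is small, by \eqref{eq:stab}. By Assumption~\ref{ass}(iii), each first or second $x$-derivative of a coefficient then differs from its Euler counterpart by a small array.

The equation for $R-\widehat R$ has linear part bounded by $2L|R_{\underline t}-\widehat R_{\underline t}|$. Its other terms are bounded by small quantities times $1+|R-I|$. Thus $R-\widehat R$ is small, by H\"older's inequality and \eqref{eq:stab}. The equation for $S-\widehat S$ has the same linear part. Its other terms are small quantities times products of at most three factors among $\Lambda$, $1+|R-I|$, $1+|\widehat R-I|$ and $|S|$. So $S-\widehat S$ is small too. The formulas for $\xi_s$ and $\Xi_s$ now give the claim.
\end{proof}

\subsection{A dimension-free cost upper bound}

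The remainder $\eta^{3/2}$ below has the same order as for the single spike of \cite{JX}. What matters here is that its constant depends only on $L$. The size parameter $N$ appears only in a term that vanishes with the mesh.

\begin{theorem}[Cost upper bound]\label{thm:descent}
Let $u,v\in\cU$ and $h'\le\eta\le1$, and define $u^\chi$ by \eqref{eq:soft}. Then
\[
 \E_\chi J(u^\chi)-J(u)\le\eta\,\E\int_0^1\Delta\cH^u_t(v_t)\,dt+C\eta^{3/2}+CN^c\eta\sqrt{h'} .
\]
\end{theorem}

\begin{proof}
Fix $\chi$, and put $\mu=\int_0^1\chi_t\,dt$. Let $X^\chi$ be the state of $u^\chi$ and $\delta=X^\chi-X$. Write $\Delta\psi=\psi(t,X_t,v_t)-\psi(t,X_t,u_t)$, also for $\psi=H$. Let
\[
 dy=(b_xy+\chi\Delta b)\,dt+\textstyle\sum_i(\sigma^i_xy+\chi\Delta\sigma^i)\,dW^i,\qquad y_0=0 .
\]
The processes $\delta$ and $y$ satisfy the hypothesis of \eqref{eq:stab} with forcing $L\chi$. The process $\delta-y$ satisfies it with forcing $C(|\delta|^2+\chi|\delta|)$. Therefore
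\begin{equation}\label{eq:dy}
 \|\delta\|_{\cS^m}+\|y\|_{\cS^m}\le C_m\sqrt\mu,\qquad\|\delta-y\|_{\cS^4}\le C\mu .
\end{equation}

Put $Z=1+\kappa|X|+|p|+|q|$, so that $\|Z\|_{\HH^2}\le C$. Define
\[
 \cB(y,y')=\E\Bigl[y_1^\top\Phi_{xx}y'_1+\int_0^1y^\top H_{xx}y'\,dt\Bigr],\qquad\cB(y)=\cB(y,y).
\]
Since $\|H_{xx}\|_{\op}\le LZ$, we have $|\cB(y,y')|\le C\|y\|_{\cS^4}\|y'\|_{\cS^4}$.

It\^o's formula for $p\cdot\delta$ gives, with the arguments $t,p_t,q_t$ of $H$ omitted,
\begin{align*}
 J(u^\chi)-J(u)={}&\E\bigl[\Phi(X_1^\chi)-\Phi(X_1)-\Phi_x\cdot\delta_1\bigr]
 +\E\int_0^1\bigl[H(X^\chi,u)-H(X,u)-H_x\cdot\delta\bigr]dt\\
 &+\E\int_0^1\chi\bigl[H(X^\chi,v)-H(X^\chi,u)\bigr]dt .
\end{align*}
The third-order Taylor remainders in the first line are at most $C|\delta_1|^3$ and $CZ|\delta|^3$. By \eqref{eq:dy}, that line is within $C\mu^{3/2}$ of $\frac12\cB(\delta)$, and hence of $\frac12\cB(y)$. The bracket in the second line differs from $\Delta H$ by at most $C(Z+|\delta|)|\delta|$. Thus
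\[
 J(u^\chi)-J(u)\le\E\int_0^1\chi\Delta H\,dt+\tfrac12\cB(y)+C\mu^{3/2}+C\mu\Bigl(\E\int_0^1\chi Z^2dt\Bigr)^{1/2}.
\]
We have $\E_\chi\mu^2\le\eta^2+\eta h'\le2\eta^2$. Averaging over $\chi$ and using H\"older's inequality gives
\begin{equation}\label{eq:avg}
 \E_\chi J(u^\chi)-J(u)\le\eta\,\E\int_0^1\Delta H\,dt+\tfrac12\E_\chi\cB(y)+C\eta^{3/2}.
\end{equation}

Let $I_l$ be the intervals of the $h'$-grid, and let $y^l$ solve the equation for $y$ with $\chi=\mathbf 1_{I_l}$. Then $y=\sum_l\chi|_{I_l}\,y^l$, and independence yields
\[
 \E_\chi\cB(y)=\eta^2\,\cB\Bigl(\sum_ly^l\Bigr)+\eta(1-\eta)\sum_l\cB(y^l).
\]
The first term is at most $C\eta^2$, by \eqref{eq:dy} with $\chi\equiv1$. For the second, It\^o's formula for $(y^l)^\top Py^l$ gives
\[
 \cB(y^l)=\E\int_{I_l}\Bigl\{\Tr[\Delta\sigma^\top P\Delta\sigma]
 +2(y^l)^\top\Bigl(P\Delta b+\sum_i\bigl((\sigma^i_x)^\top P+Q^i\bigr)\Delta\sigma^i\Bigr)\Bigr\}dt .
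\]
As $\|y^l\|_{\cS^2}\le C\sqrt{h'}$, the Cauchy--Schwarz inequality and \eqref{eq:poly} show that
\[
 \sum_l\cB(y^l)\le\E\int_0^1\Tr[\Delta\sigma^\top P\Delta\sigma]\,dt+CN^c\sqrt{h'} .
\]
The integral is at most $C$ in absolute value, by \eqref{eq:free}. Replacing $\eta(1-\eta)$ by $\eta$ in front of it therefore costs $C\eta^2$. Substitution in \eqref{eq:avg} proves the theorem.
\end{proof}

\subsection{Accuracy of the sampled Hamiltonian}

The Hamiltonian is linear in $q$, so an $L^1$ approximation of $q$ is enough. We obtain one for an arbitrary Borel $h$-control. The integrand of a functional of finitely many Brownian values is regular away from the observation dates, a fact also exploited in \cite{GGG}. In $L^1$, short neighbourhoods of those dates can be discarded without any smoothness assumption.

\begin{proposition}[Quality of the sampled candidate]\label{prop:cand}
Let $u$ be an $h$-control, and let $v$ be its sampled candidate with parameters $(h,h',M)$. With expectation also over $B^1,\dots,B^M$,
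\[
 \E\int_0^1\Delta\cH^u_t(v_t)\,dt\le-r(u)+C(h'/h)^{1/4}+CN^c\bigl(h^{1/4}+(Mh')^{-1/2}\bigr).
\]
\end{proposition}

\begin{proof}
Let $[t]$ be the last point of the $h'$-grid not exceeding $t$. On each window $[s-w,s)$, with $s$ a multiple of $w$, define
\[
 \bar p_t=\E_t\widehat\xi_s,\qquad\bar P_t=\E_t\widehat\Xi_s,\qquad d\bar p_t=\bar q_t\,dW_t .
\]

\emph{Step 1: comparison with the exact adjoints.}
By Lemma~\ref{lem:adj}, $p_t-\bar p_t=\E_t[\xi_s-\widehat\xi_s+\int_t^sH_x]$. The analogous identity holds for $P$, with $\Xi$ and $F$. Since $w\le\sqrt h$, Lemmas~\ref{lem:adj} and \ref{lem:euler} give
\[
 \sup_t\bigl(\|p_t-\bar p_t\|_2+\|P_t-\bar P_t\|_2\bigr)\le CN^ch^{1/4}.
\]
Equations \eqref{eq:p} and \eqref{eq:P} also give $\E\int_0^1(|p_t-p_{[t]}|^2+|P_t-P_{[t]}|^2)\,dt\le CN^ch'$. Hence
\begin{equation}\label{eq:pP}
 \E\int_0^1\bigl(|p_t-\bar p_{[t]}|+|P_t-\bar P_{[t]}|\bigr)dt\le CN^ch^{1/4}.
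\end{equation}

On a window, $\int_{s-w}^s(q-\bar q)\,dW=A-\E_{s-w}A$, where $A=\E_s[\xi_s-\widehat\xi_s]+\int_{s-w}^sH_x\,dt$. Apply It\^o's isometry and sum over the $1/w$ windows:
\begin{equation}\label{eq:qbar}
 \|q-\bar q\|_{\HH^2}^2\le CN^c\,h/w+2w\|H_x\|^2_{\HH^2}\le CN^c\sqrt h .
\end{equation}

\emph{Step 2: time regularity of $\bar q$.}
Fix an interval $I=[\tau-h,\tau)$ of the $h$-grid, contained in the window $[s-w,s)$. The variable $\widehat\xi_s$ depends on $W$ only at grid times. Thus $\E_\tau\widehat\xi_s=G(W_\tau)$ for an $\mathcal F_{\tau-h}$-measurable random function $G$. If $(T_t)$ is the heat semigroup, then $\bar p_t=T_{\tau-t}G(W_t)$ on $I$. We may therefore take
\begin{equation}\label{eq:weight}
 \bar q_t=\nabla T_{\tau-t}G(W_t)=\E_t\Bigl[\widehat\xi_s\frac{(W_\tau-W_t)^\top}{\tau-t}\Bigr],\qquad t\in I .
\end{equation}
The gradient commutes with the semigroup, so $\bar q$ is a martingale on $I$, with finite second moment at each time. Consequently $e(t)=\E|\bar q_t|^2$ is nondecreasing on $I$, and $\E|\bar q_t-\bar q_{[t]}|^2=e(t)-e([t])$.

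Put $\vartheta=\sqrt{h'/h}$. The time $\tau-\vartheta h$ lies on the $h'$-grid. Telescoping and monotonicity give
\[
 \int_{\tau-h}^{\tau-\vartheta h}\bigl(e(t)-e([t])\bigr)dt\le h'e(\tau-\vartheta h)\le\frac{h'}{\vartheta h}\int_Ie\,dt=\vartheta\int_Ie\,dt .
\]
The remaining pieces $[\tau-\vartheta h,\tau)$ have total length $\vartheta$, and on them we use $e(t)-e([t])\le e(t)$. The Cauchy--Schwarz inequality on each of the two sets yields
\[
 \E\int_0^1|\bar q_t-\bar q_{[t]}|\,dt\le2\sqrt\vartheta\,\|\bar q\|_{\HH^2}.
\]
Together with \eqref{eq:qbar} and \eqref{eq:free}, this gives
\begin{equation}\label{eq:qL1}
 \E\int_0^1|q_t-\bar q_{[t]}|\,dt\le C(h'/h)^{1/4}+CN^ch^{1/4}.
\end{equation}

\emph{Step 3: sampling.}
Let $t$ be on the $h'$-grid. Each $W^{t,i}$ has the law of $W$ on that grid. Given $\mathcal F_t$, the summands in \eqref{eq:est} are independent, with means $\bar p_t$, $\bar P_t$ and, by \eqref{eq:weight}, $\bar q_t$. Their second moments are at most $CN^c/h'$. Here we use $\overline t-t\ge h'$, the fourth moment of $\widehat\xi$, and the restriction to $d_0\le N$ columns. So each sampling error is at most $CN^c(Mh')^{-1/2}$ in $L^2$.

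\emph{Step 4: conclusion.}
Let $\epsilon_t=\max_a|\Delta\cH^u_t(a)-\widehat{\Delta\cH}_t(a)|$. In \eqref{eq:DH}, first move the coefficients from $(t,X_t)$ to $([t],\widehat X_{\underline t})$, and then replace the adjoints by their estimates. Since $|\Delta b|+|\Delta\sigma|\le L$,
\begin{align*}
 \epsilon_t\le{}&C\bigl(1+|p_t|+|q_t|+|P_t|\bigr)\bigl(1+|X_t|^2+|\widehat X_{\underline t}|^2\bigr)\bigl(|X_t-\widehat X_{\underline t}|+\Lambda\sqrt h\bigr)\\
 &+C\bigl(|p_t-\widehat p_{[t]}|+|q_t-\widehat q_{[t]}|+|P_t-\widehat P_{[t]}|\bigr),
\end{align*}
where the middle term of the last line involves only $d_0$ columns. The first line has expected integral at most $CN^c\sqrt h$. The second is controlled by \eqref{eq:pP}, \eqref{eq:qL1} and Step~3. The claim follows from
\begin{equation}\label{eq:argmin}
 \Delta\cH^u_t(v_t)\le\min_a\Delta\cH^u_t(a)+2\epsilon_t .\qedhere
\end{equation}
\end{proof}

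\subsection{Convergence and complexity analysis}

\begin{theorem}[Polynomial cost at each fixed accuracy]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $0<\varepsilon\le1/2$. The parameters of Algorithm~\ref{alg} can be chosen, in terms of $\varepsilon,L,\Lambda,D,d_0$ only, so that it has accuracy $\varepsilon$ and cost at most
\[
 (2+\Lambda+d_0)^{C\varepsilon^{-3}}\exp\bigl(C\varepsilon^{-6}\log(1/\varepsilon)\bigr),
\]
where $C$ depends only on $L$.
\end{theorem}

\begin{proof}
Fix an exponent $c\ge1$ valid in Theorem~\ref{thm:descent} and Proposition~\ref{prop:cand}. For $\varepsilon'\in(0,1/2]$, let $h_0$ be the largest mesh not exceeding $(\varepsilon'N^{-c})^4$. Let $\varrho$ be the largest power of $1/4$ not exceeding $(\varepsilon')^4$. Set
\[
 \eta=(\varepsilon')^2,\qquad K=\lceil(\varepsilon')^{-3}\rceil,\qquad h_j=h_0\varrho^j,\qquad
 M_j=\Bigl\lceil\frac{N^{2c}}{(\varepsilon')^2h_{j+1}}\Bigr\rceil .
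\]
Condition on the part of the seed that defines $u^j$. Apply Theorem~\ref{thm:descent} for fixed $v^j$, and then Proposition~\ref{prop:cand}. This gives
\[
 \E_\zeta J(u^{j+1})-\E_\zeta J(u^j)\le-\eta\,\E_\zeta r(u^j)+C\eta\varepsilon' .
\]
Summing and using \eqref{eq:apriori}, we obtain
\[
 \frac1K\sum_{j<K}\E_\zeta r(u^j)\le\frac C{K\eta}+C\varepsilon'\le C'\varepsilon',
\]
with $C'=C'(L)\ge1$. The choice $\varepsilon'=\varepsilon/C'$ gives accuracy $\varepsilon$.

Let $\Gamma_j$ be the number of calls needed to evaluate $u^j$ along one path, so that $\Gamma_0=0$. Evaluating $u^{j+1}$ takes $1/h_{j+1}$ minimizations and $1+M_j/h_{j+1}$ evaluations of $u^j$, each followed by an Euler simulation. Hence
\[
 1+\Gamma_{j+1}\le CM_jh_{j+1}^{-2}(1+\Gamma_j).
\]
Since $D\le N$, we have $h_0\ge\frac14(\varepsilon'N^{-c})^4$. The logarithm of the factor above is therefore at most $C\log N+C(j+1)\log(1/\varepsilon)$. Summing over $j<K$ proves the cost bound.
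\end{proof}

\begin{remark}
The number of other arithmetic operations exceeds this bound only by a polynomial of fixed degree in $n,d,k$. Exact minimization is not needed either. Suppose the oracle returns an action whose value in \eqref{eq:DH} is at most $\gamma$ times the minimum plus $\delta$, with $0<\gamma\le1$. Then \eqref{eq:argmin} holds with $\gamma\min_a\Delta\cH^u_t(a)+\delta$ in place of the minimum, and the same proof gives accuracy $(\varepsilon+\delta)/\gamma$.
\end{remark}

\section{Lower Bounds}

Throughout this section, $g$ is a fixed smooth nondecreasing function with $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$. Constants $C$ are absolute.

\subsection{A hierarchy of hidden diffusion directions}

We build a problem with $D$ periods. In each period the controller should load the noise along a hidden direction, which depends on the earlier noise. One continuation of the path reveals one bit about that direction, and only to an algorithm that has found the hidden direction of the next period. Hiding each term of a cost behind a smooth gate is the zero-chain device of \cite{CDHS}. Here the gates are placed on a scenario tree, so that the numbers of calls multiply from one level to the next.

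Let $D$ be large and $d\ge D^{50}$. Put
\[
 t_j=\frac jD,\qquad I_j=[t_{j-1},t_j),\qquad\alpha=\frac1{28D},\qquad\theta=\frac{\alpha^6}{16D}.
\]
The control domain is the closed unit ball of $\R^d$. The state is $(Z_j,V_j)_{j\le D}$, with $Z_j\in\R$ and $V_j\in\R^{d\times d}$. It starts at zero, and
\[
 dZ_j=\mathbf 1_{I_j}(t)\,u_t^\top dW_t,\qquad dV_j=\mathbf 1_{I_j}(t)\,u_tu_t^\top dt .
\]
There is no running cost.

Let $c_j$ be the increment $W_{t_j}-W_{t_{j-1}}$ rounded to the lattice $\frac{\alpha}{2\sqrt{dD}}\mathbb Z^d$. A \emph{node} of level $j\in\{1,\dots,D+1\}$ is a string of $j-1$ lattice points. The empty string is the root, and the nodes of level $D+1$ are the leaves. A scenario determines a branch $\nu_j=(c_1,\dots,c_{j-1})$, $1\le j\le D+1$.

An instance assigns a \emph{key} $e_\nu\in\{\pm d^{-1/2}\}^d$ to every node that is not a leaf. Along the branch, put
\[
 e_j=e_{\nu_j},\qquad A_j=e_je_j^\top-\tfrac1dI,\qquad s_j=\sgn(e_j\cdot c_j),\qquad j\le D,
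\]
with $\sgn0=1$. The unit vector $e_j$ is $\mathcal F_{t_{j-1}}$-measurable, and $|A_j|\le1$. Define the gates
\[
 G_j=g\Bigl(\frac{V_j:A_j}{\theta}\Bigr)\Bigl[1-g\Bigl(\frac{|V_j|^2}{d}\Bigr)\Bigr]\quad(j\le D),\qquad G_{D+1}=1 .
\]
Fix a smooth $\varphi$ with bounded derivatives such that $|\varphi|\le2$, $0\le\varphi'\le1$ and $\varphi(z)=z$ on $[-1,1]$. The terminal cost is
\begin{equation}\label{eq:hard}
 \Phi=-\lambda\sum_{j=1}^D\bigl(2+s_j\varphi(Z_j)\bigr)G_{j+1},\qquad\lambda=\frac{\theta^3}{C_*D}.
\end{equation}

On $\{|V|^2\le2d\}$, the gradient and Hessian of $|V|^2/d$ have Euclidean norm at most $3$. Indeed, the identity on $\R^{d\times d}$ has Euclidean norm $d$. Each summand of \eqref{eq:hard} and its first three derivatives therefore have Euclidean norm at most $C\theta^{-3}$. We choose the absolute constant $C_*$ so that $\Phi$ and its first three derivatives have Euclidean norm at most $1$. Assumption~\ref{ass} then holds with $L=4$, $\kappa=0$, $\Lambda=D$ and $d_0=d$.

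The next proposition shows that a control with small residual must find the key of the root. In it, $Z_j,V_j,G_j$ denote terminal values. The errors must add across the levels, since the loss of a constant factor per level would only allow $D\approx\log(1/\varepsilon)$.

\begin{proposition}\label{prop:open}
For all sufficiently large $D$, every instance and every $u\in\cU$ satisfy
\[
 \E[1-G_1]\le\tfrac13+CD^{49/2}\,r(u).
\]
\end{proposition}

\begin{proof}
Fix $j\le D$, and write $e=e_j$.

\emph{Step 1: the Hamiltonian on $I_j$.}
The dynamics do not depend on the state, so $p_t=\E_t\Phi_x$ and $P_t=\E_t\Phi_{xx}$. Define $Y$ and its integrand $y$ by
\[
 Y=s_j\varphi'(Z_j)G_{j+1}=\E Y+\int_0^1y_t\cdot dW_t .
\]
Since $|Y|\le1$, we have $\|y\|_{\HH^2}\le1$. Every control has $|V_j|\le1/D$, and near such states the second factor of $G_j$ equals $1$. Hence, for $t\in I_j$,
\begin{equation}\label{eq:gain}
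 -\lambda^{-1}\Delta\cH^u_t(a)=y_t\cdot(a-u_t)+\beta_t\bigl(a^\top A_ja-u_t^\top A_ju_t\bigr)+\tfrac12\pi_t|a-u_t|^2 .
\end{equation}
Here $\pi_t=\E_t[s_j\varphi''(Z_j)G_{j+1}]$, $\beta_t=0$ if $j=1$, and otherwise
\[
 \beta_t=\theta^{-1}\E_t\bigl[(2+s_{j-1}\varphi(Z_{j-1}))\,g'(V_j:A_j/\theta)\bigr]\ge0 .
\]
The variable $Z_j$ is a stochastic integral with quadratic variation at most $1/D$. Thus $\PP(|Z_j|>1)\le2\exp(-D/2)$, and $\E|\pi_t|\le C\exp(-D/2)$. Set
\[
 \rho_t=-\lambda^{-1}\min_a\Delta\cH^u_t(a)+2|\pi_t|\ge0 .
\]

We claim that
\begin{equation}\label{eq:align}
 y_t\cdot e\le\frac{2\rho_t}\alpha+2\alpha|y_t|\qquad\text{whenever }|u_t\cdot e|\le\frac\alpha2 .
\end{equation}
We may assume $y_t\cdot e\ge0$. Let $u^\perp$ be the component of $u_t$ orthogonal to $e$, and test \eqref{eq:gain} with $a=\sqrt{1-\alpha^2}\,u^\perp+\alpha e\in U$. Compared with $u_t$, this action has a larger component along $e$ and no larger orthogonal component. So the term with $\beta_t$ is nonnegative. It follows that $\rho_t\ge\frac\alpha2\,y_t\cdot e-\alpha^2|y_t|$, which is \eqref{eq:align}.

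\emph{Step 2: a stopping time.}
Let $\mathcal E=\{t\in I_j:|u_t\cdot e|>\alpha/2\}$ and $t^*=t_j-\alpha^2/D$. Let $\tau$ be the smaller of $t^*$ and the first time $t$ at which $\mathcal E\cap[0,t]$ has Lebesgue measure $\alpha^4/D$. On $\{\tau<t^*\}$,
\[
 V_j:A_j\ge\frac{\alpha^6}{4D}-\frac1{dD}\ge2\theta,
\]
so $G_j=1$. Therefore $\E[1-G_j]\le\PP(\tau=t^*)$.

Let $\Sigma=\sgn\bigl(e\cdot(W_{t_j}-W_{t_{j-1}})\bigr)$ and $\Sigma_t=\E_t\Sigma$. The Gaussian formula for $\Sigma_t$ shows that $\Sigma_{t_{j-1}}=0$ and $d\Sigma_t=\gamma_t\,e\cdot dW_t$ on $I_j$, where
\[
 0\le\gamma_t\le(t_j-t)^{-1/2},\qquad\E\int_{I_j}\gamma_t^2\,dt=1 .
\]
The signs of $e\cdot(W_t-W_{t_{j-1}})$ at $t^*$ and at $t_j$ differ with probability $\arcsin(\alpha)/\pi\le\alpha/2$. As $\Sigma_{t^*}$ is the best $\mathcal F_{t^*}$-measurable approximation of $\Sigma$, we get $\E[1-\Sigma_{t^*}^2]=\E(\Sigma-\Sigma_{t^*})^2\le2\alpha$. Using $|\Sigma_\tau|\le1$,
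\begin{equation}\label{eq:dual}
 \PP(\tau=t^*)\le\E\Sigma_\tau^2+2\alpha=\E[\Sigma\Sigma_\tau]+2\alpha\le\E|\Sigma-Y|+\E[Y\Sigma_\tau]+2\alpha .
\end{equation}

\emph{Step 3: the recursion.}
Rounding changes the increment by at most $\alpha/(2\sqrt D)$, so $\E|\Sigma-s_j|\le\alpha$. For large $D$, also $\E[1-\varphi'(Z_j)]\le\alpha$. Hence
\[
 \E|\Sigma-Y|\le\E[1-G_{j+1}]+2\alpha .
\]
Next, $\E[Y\Sigma_\tau]=\E\int_{t_{j-1}}^\tau\gamma_t\,y_t\cdot e\,dt$, and $\gamma_t\le\sqrt D/\alpha$ before $t^*$. By the Cauchy--Schwarz inequality, the part of this expectation over $\mathcal E$ is at most $(\sqrt D/\alpha)(\alpha^4/D)^{1/2}=\alpha$. Off $\mathcal E$ we use \eqref{eq:align} and $\E\int_{I_j}\gamma_t|y_t|\,dt\le1$. This gives
\[
 \E[Y\Sigma_\tau]\le3\alpha+\frac{2\sqrt D}{\alpha^2}\,\E\int_{I_j}\rho_t\,dt .
\]
Substituting in \eqref{eq:dual},
\[
 \E[1-G_j]\le\E[1-G_{j+1}]+7\alpha+\frac{2\sqrt D}{\alpha^2}\,\E\int_{I_j}\rho_t\,dt .
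\]
Sum over $j$ and use $G_{D+1}=1$:
\[
 \E[1-G_1]\le\tfrac14+CD^{5/2}\bigl(\lambda^{-1}r(u)+\exp(-D/2)\bigr).
\]
Since $\lambda^{-1}\le CD^{22}$, the proposition follows.
\end{proof}

\subsection{Growth of the degree}

\begin{theorem}[Lower bound for controlled diffusions]\label{thm:lower}
There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $d\ge\varepsilon^{-2}$ and $D=\lfloor\varepsilon^{-1/25}\rfloor$. The problems \eqref{eq:hard}, whose terminal cost depends on the scenario, satisfy Assumption~\ref{ass} with $L=4$, $\Lambda=D$ and $d_0=d$. Every algorithm that has accuracy $\varepsilon$ on all of them has cost at least
\[
 d^{\,\frac14\varepsilon^{-1/25}}
\]
on one of them.
\end{theorem}

\begin{proof}
Note that $d\ge D^{50}$. Put $m=\lceil d^{1/3}\rceil$, and suppose that the cost is always at most $\Gamma-1$, where $\Gamma<m^D$. Choose the keys independently and uniformly.

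The functions $b,\sigma,f$ are the same in all instances. So only calls to $\Phi$ carry information, and we call these \emph{queries}. A query specifies a branch $\nu_1,\dots,\nu_{D+1}$ and a state $(Z_j,V_j)_j$. It \emph{opens} the node $\nu_j$, $j\le D$, if
\[
 V_j:A_j\ge\theta\quad\text{and}\quad|V_j|^2\le2d .
\]
It always opens the leaf $\nu_{D+1}$. Call $s_{j-1}$ the \emph{bit} of $\nu_j$. It depends on the instance only through the key of the parent of $\nu_j$.

If $\nu_j$ is not opened, then $G_j$ vanishes near the queried state. By \eqref{eq:hard}, the answer to a query, with all its state derivatives, is therefore determined by the list of nodes it opens, their keys and their bits.

Append a last query, at the actual scenario and the terminal state of the returned control. There are now at most $\Gamma$ queries. Since $\varepsilon\le D^{-25}$, Proposition~\ref{prop:open} gives $\E G_1\ge1/2$ when $\varepsilon_0$ is small. Hence
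\begin{equation}\label{eq:root}
 \PP(\text{some query opens the root})\ge1/2 .
\end{equation}

Call a non-leaf node \emph{premature} if some query opens it when fewer than $m$ of its children have been opened by earlier queries. Suppose that no node is premature. By induction from the leaves, every opened node of level $j$ then has at least $m^{D+1-j}$ opened leaves below it. Each query opens one leaf and $\Gamma<m^D$, so the root is not opened. It remains to show that premature nodes are unlikely.

We use the following consequence of hypercontractivity \cite[Theorem~9.23]{OD}. If $\Psi$ is a polynomial of degree at most two in independent uniform signs, $\|\Psi\|_2\le\varsigma$ with $\varsigma>0$, and $t\ge2\mathrm e$, then $\PP(|\Psi|\ge t\varsigma)\le\exp(-t/\mathrm e)$. For a uniform key $e$, the matrix $ee^\top-I/d$ has zero diagonal. So for fixed $V$ with $|V|^2\le2d$, the polynomial $V:(ee^\top-I/d)$ has second moment at most $2|V|^2/d^2\le4/d$. A fixed query therefore opens a given non-leaf node with probability at most
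\[
 \delta=\exp\bigl(-\theta\sqrt d/(2\mathrm e)\bigr).
\]

Fix a non-leaf node $\nu$. Condition on the seed, on $W$ and on all keys other than $e_\nu$. No answer depends on $e_\nu$ before $\nu$ first lies on a queried branch. Thus the event that this ever happens does not depend on $e_\nu$.

Until $\nu$ is opened, the answers depend on $e_\nu$ only through the bits of the opened children of $\nu$. List these bits in the order in which the children are first opened. There are fewer than $2^m$ bit strings of length less than $m$. Hence, among the keys $e_\nu$ for which $\nu$ is unopened and has fewer than $m$ opened children before the $i$-th query, that query takes at most $2^m$ values. The conditional probability that $\nu$ is premature is therefore at most $\Gamma2^m\delta$. It is zero if $\nu$ lies on no queried branch.

At most $D\Gamma$ non-leaf nodes lie on queried branches. Summing over the countably many $\nu$ gives
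\[
 \PP(\text{some node is premature})\le D\Gamma^22^m\delta .
\]
Since $D\le d^{1/50}$, we have $\log(D\Gamma^22^m)\le Cd^{1/3}$ and $\theta\sqrt d\ge d^{9/25}/C$. For small $\varepsilon_0$ the probability is thus less than $1/2$, which contradicts \eqref{eq:root}.

The cost is therefore at least $m^D-1\ge d^{D/3}-1\ge d^{\frac14\varepsilon^{-1/25}}$.
\end{proof}

\subsection{Comparison with proximal MSA and the direct method}

We now replace the Hamiltonian oracle by a \emph{proximal oracle}. For any $(t,x,p,q)$, $a'\in U$ and $\rho\in\R$, it returns the lexicographically first global minimizer over $U$ of
\begin{equation}\label{eq:prox}
 H(t,x,p,q,a)+\frac\rho2|a-a'|^2 .
\end{equation}
The coefficient oracle may now return derivatives of all orders in $x$ and $a$. This model contains the update of \cite{SS} and direct gradient training as in \cite{HE}. On the problems below it also contains the update of \cite{KSS}, whose penalty reduces there to a multiple of $|a-a'|^2$. The proof hides a bump, in the manner of Nemirovski and Yudin \cite{NY}.

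\begin{theorem}[The correction is necessary]\label{thm:prox}
For each $l\ge2$ there is a finite family of problems with smooth deterministic coefficients, $n=k=l+1$ and $d=1$, satisfying Assumption~\ref{ass} with $L\le C$ and $\Lambda\le C\sqrt n$, with the following property. Every algorithm that uses only the coefficient and proximal oracles, and has accuracy $1/80$ on the family, has cost at least $\frac12\exp(l/8)-1$ on one of its members.
\end{theorem}

\begin{proof}
Write $a=(a_0,\tilde a)\in\R\times\R^l$, and let $U=\{|a_0|\le1,\ |\tilde a|\le1\}$. Let $\Theta$ be a maximal set of unit vectors of $\R^l$ at mutual distances greater than $1$. The caps $\{y:y\cdot z\ge1/2\}$, $z\in\Theta$, cover the sphere, and each has normalized measure at most $\exp(-l/8)$. So $\#\Theta\ge\exp(l/8)$.

For $z\in\Theta$, let $\psi_z(a)=1-g\bigl(32|a-(0,z)|^2\bigr)$. This bump equals $1$ at $(0,z)$ and is supported in the closed ball of radius $1/4$ about that point. With $\Pi=\operatorname{diag}(1,-I_l)$, take
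\[
 x_0=0,\quad b=0,\quad\sigma(a)=a,\quad\Phi(x)=\tfrac12x^\top\Pi x,\quad f(a)=-\tfrac12a^\top\Pi a-\tfrac1{40}\psi_z(a).
\]
Assumption~\ref{ass} holds with $\kappa=1$. The adjoints are $p=\Pi X$, $q=\Pi u$ and $P=\Pi$. The quadratic terms in \eqref{eq:DH} cancel, as in the exact It\^o reduction of \cite{JL}, and
\[
 r(u)=\frac1{40}\,\E\int_0^1\bigl(1-\psi_z(u_t)\bigr)dt .
\]
Accuracy $1/80$ thus implies that the action at a uniformly random time lies in the support of $\psi_z$ with probability at least $1/2$.

Call the problem without a bump the null problem. We claim that each call has the same answer as in the null problem for all $z\in\Theta$ except at most one. This is clear for the coefficient oracle, since the supports of the bumps are disjoint. In the null problem, \eqref{eq:prox} has the form
\[
 \Psi(a)=\frac{\rho-1}2a_0^2+\frac{\rho+1}2|\tilde a|^2+\text{an affine function of }a .
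\]
If $\rho\le0$, comparison with $a_0=\pm1$ gives $\Psi\ge\min_U\Psi+15/32$ wherever $|a_0|\le1/4$. If $\rho>0$, the part involving $\tilde a$ has a unique minimizer $\tilde a_*$ on the ball, and $\Psi\ge\min_U\Psi+\frac12|\tilde a-\tilde a_*|^2$ on $U$. Then $\Psi\ge\min_U\Psi+1/32$ on the part of $U$ where $\psi_z\neq0$, unless $|z-\tilde a_*|\le1/2$. At most one $z$ satisfies the latter condition. The bump has depth $1/40<1/32$, so in all other cases it leaves the set of minimizers unchanged. This proves the claim.

Let $\Gamma$ bound the cost on the family. Fix the seed, the Brownian path and the random time, and run the algorithm on the null problem for at most $\Gamma$ calls. For all but $\Gamma$ values of $z$, the actual run coincides with this one. The output action of that run lies in the support of at most one bump. Averaging over uniform $z$ gives $(\Gamma+1)/\#\Theta\ge1/2$.
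\end{proof}

\begin{remark}
The residual in Theorem~\ref{thm:upper} cannot be replaced by the optimality gap. On the same domain $U$, take $x_0=0$, $b=a$, $\sigma=0$, $f=0$ and $\Phi=-\psi_z/40$. The Hamiltonian oracle carries no information about $z$. An expected gap of at most $1/80$ forces $X_1$ into the support of $\psi_z$ with probability at least $1/2$. The last paragraph of the proof then gives the same exponential lower bound.
\end{remark}

\end{document}
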